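\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tss}{T_{\mathrm{ss}}}
\newcommand{\Trest}{T_{\mathrm{rest}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Learning Sparse Dynamical Systems\\ from Steady State and from Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the initial state affects the identification of a sparse stable linear system from one trajectory. Consider $n$ states, each driven by its own Gaussian noise and by at most $k$ states. If the trajectory starts in steady state, we show that $O(k\log n+k^2\log k)$ samples reveal the sparsity pattern of every such system whose nonzero entries are bounded away from zero. The bound does not involve the stability margin, the transient gain, the size of the entries, or any incoherence condition. For $n\ge k^{44}$, it is optimal up to a factor of $\log^2k$. If the same systems start from rest, the sample complexity can be exponentially larger. With entries bounded by one and $k$ of order $\log n/\log\log n$, every estimator needs $n/\mathrm{polylog}(n)$ samples, whereas $O(\log^2n)$ suffice in steady state. With entries bounded by $n$ and $k=5$, the two quantities are $\Omega(n)$ and $\Theta(\log n)$. Both lower bounds from rest are tight up to logarithmic factors and hold for nilpotent systems. The steady-state guarantee follows from a growth bound for the sample Gram determinant that is valid for all stationary Gaussian processes.
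\end{abstract}

\section{Introduction}

A large network can rarely be reset for the sake of an experiment, so its model has to be learned from one record of its behavior. Sparsity allows this record to be short. Fattahi, Matni, and Sojoudi~\cite{FMS} proved that the Lasso identifies a stabilized system with $n$ states, $m$ inputs, and $k$ nonzero parameters per state from a trajectory of length proportional to $k^2\log(n+m)$. The proportionality factor depends on the transient gain, the stability margin, and the incoherence of the system.

That analysis draws the initial state from the stationary distribution, on the grounds that a stable system approaches this distribution exponentially fast. Much of the remaining literature starts the system at zero~\cite{Sim,TP,TE}, and either choice is usually regarded as a convenience. In fact, \cite{FMS} names the stationary start as a possible reason why its bound deteriorates near instability, and leaves open whether the deterioration is intrinsic. We examine the choice of initial state itself. It turns out that a stationary start allows all of these system constants to be removed, and that no comparable guarantee exists from rest.

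\textbf{Main contributions:} We show that sparsity-constrained least squares, applied to a stationary trajectory, has an error bound that is uniform over all stable sparse closed loops. The bound tolerates an initial covariance that is wrong by a polynomial factor. It contains a term quadratic in $k$, which we prove to be unavoidable up to logarithms. We then construct sparse nilpotent systems that, when started from rest, cannot be identified by any method until the trajectory is nearly as long as the state dimension. Together, these results separate the two initial conditions exponentially.

\textbf{Paper organization:} Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:case} describes the network behind the separation, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_0$ for the number of nonzero entries, and $M_{:j}$ for the $j^{\text{th}}$ column of $M$. For an index set $S$, the subvector $z_S$ and the column submatrix $M_S$ retain the indices in $S$. The symbols $c$ and $c_i$ denote positive universal constants, and the value of $c$ may change between occurrences.

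\section{Problem Statement}\label{sec:problem}

We consider the closed loop
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=K_0x(t)+v(t),
\end{equation}
where $x(t)\in\R^n$ and $u(t)\in\R^m$. The vectors $x(0)$, $w(t)\sim\cN(0,\sigma_w^2I)$, and $v(t)\sim\cN(0,\sigma_v^2I)$ are mutually independent, and $\sigma_w,\sigma_v>0$. The spectral radius of $A+BK_0$ is less than one, and every column of $\Psi^*=[A\ \ B]^\top$ has at most $k$ nonzero entries. The stationary covariance $Q^*$ of the state solves
\[
Q^*=(A+BK_0)Q^*(A+BK_0)^\top+\sigma_w^2I+\sigma_v^2BB^\top .
\]
The data are the vectors $z(t)=[x(t)^\top\ u(t)^\top]^\top$ for $0\le t\le T$. We compare two ways of collecting them.

\vspace{2mm}
\noindent\textbf{From steady state:} $x(0)\sim\cN(0,Q^*)$. The system was in operation long before the recording began.

\vspace{2mm}
\noindent\textbf{From rest:} $x(0)=0$. The recording begins when the system is switched on.
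\vspace{2mm}

Let $X$, $Y$, and $W$ have rows $z(t)^\top$, $x(t+1)^\top$, and $w(t)^\top$ for $1\le t\le T-1$, so that $Y=X\Psi^*+W$. Our upper bounds use best subset selection:
\begin{equation}\label{est}
\hat\Psi_{:j}\in\arg\min_{\|\psi\|_0\le k}\|Y_{:j}-X\psi\|,\qquad j=1,\dots,n.
\end{equation}
Our lower bounds apply to all estimators, and they hold already for systems without inputs. We therefore measure the difficulty of the two settings as follows.

\begin{definition}\label{def:minimax}
Let $m=0$, $\sigma_w=1$, $2\le k\le n$, and $L\ge1$. The class $\cS(n,k,L)$ consists of the $n\times n$ matrices with spectral radius less than one, at most $k$ nonzero entries per row, and all nonzero entries of magnitude in $[1/2,L]$. We denote by $\Tss(n,k,L)$ the smallest $T\ge1$ for which some estimator recovers the sparsity pattern of every $A\in\cS(n,k,L)$ from steady state with probability at least $3/4$. The corresponding quantity from rest is $\Trest(n,k,L)$.
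\end{definition}

The class places no restriction on how slowly a system mixes or on how many states a given state drives. The question of this paper is:

\vspace{2mm}
{\it Do stability and sparsity alone guarantee identification from a short trajectory, and does the answer depend on how the trajectory starts?}

\section{Main Results}\label{sec:main}

The first result covers the steady state together with a large neighborhood of it.

\begin{definition}
For $\beta\ge1$, the start is \textbf{$\beta$-warm} if $x(0)\sim\cN(0,Q)$ with $\beta^{-1}Q^*\preceq Q\preceq\beta Q^*$.
\end{definition}

Define the excitation level
\[
\kappa=\Big(1+(1+\|K_0\|^2)\,\sigma_w^2/\sigma_v^2\Big)^{-1},
\]
with $\kappa=1$ if $m=0$. This number does not depend on $(A,B)$.

\begin{theorem}\label{thm:upper}
Suppose that the start is $\beta$-warm. Let $\delta\in(0,1)$, $T\ge2$, and
\[
H=k\log(n+m)+k^2\log(\beta T)+\log(1/\delta).
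\]
If $T\ge c_1H$, then the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[1.] (Estimation error) Every solution of~\eqref{est} satisfies
\[
\max_{j}\|\hat\Psi_{:j}-\Psi^*_{:j}\|\le c_2\sqrt{\frac{H}{\kappa T}}.
\]
\item[2.] (Sparsity recovery) If the nonzero entries of $\Psi^*$ have magnitude at least $\Psi_{\min}$ and $T>4c_2^2H/(\kappa\Psi_{\min}^2)$, then thresholding $\hat\Psi$ at $\Psi_{\min}/2$ gives the sparsity pattern of $\Psi^*$.
\end{itemize}
\end{theorem}

In steady state, the error bound depends on $(A,B)$ only through $k$. For Gaussian noise, this settles the statistical side of the question in~\cite{FMS}: proximity to instability is not an obstacle to sparse identification. The next result shows that both leading terms of $H$ are needed.

\begin{theorem}[From steady state]\label{thm:ss}
For every $L\ge1$,
\[
\Tss(n,k,L)\le c_3\,(k\log n+k^2\log k).
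\]
If $n\ge k^{44}$, then also
\[
\Tss(n,k,L)\ge c_4\,\frac{k\log n+k^2}{\log k}.
\]
\end{theorem}

We have not optimized the exponent $44$. The behavior of the same class from rest is very different.

\begin{theorem}[From rest]\label{thm:rest}
For every $L\ge1$,
\[
c_5\min\Big\{k^{c_5k},\ \frac{n}{\log^3n}\Big\}\le\Trest(n,k,L)\le c_6\,kn\log(nL).
\]
Moreover, $\Trest(n,5,n)\ge n/100$. Both lower bounds remain valid if $A$ is known to be nilpotent.
\end{theorem}

The table summarizes two regimes, where $c$ is a sufficiently large constant.
\begin{center}
\begin{tabular}{l|c|c}
 & from steady state & from rest\\ \hline
$L=1$, \ $k=\lceil c\log n/\log\log n\rceil$ & $O(\log^2n)$ & $\Omega(n/\log^3n)$ and $O(n\log^2n)$\\
$L=n$, \ $k=5$ & $\Theta(\log n)$ & $\Omega(n)$ and $O(n\log n)$
\end{tabular}
\end{center}

\begin{remark}
The dependence on $\beta$ in Theorem~\ref{thm:upper} is nearly optimal. A nilpotent matrix in $\cS(n,5,n)$ has $I\preceq Q^*\preceq n^{4n}I$. From rest, $x(1)\sim\cN(0,I)$ is therefore a $\beta$-warm start with $\beta=n^{4n}$, and Theorem~\ref{thm:rest} shows that $\Omega(\log\beta/\log\log\beta)$ samples can be necessary.
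\end{remark}

\begin{remark}
The hard systems in Theorem~\ref{thm:rest} have very large transients, and any example must. Our proof of the upper bound shows that $T\ge ck\log(nTC_T)$ suffices from rest, where $C_T=\max_{0\le t\le T}\|A^t\|$. A dependence on the transient gain is thus necessary from rest and absent in steady state.
\end{remark}

\subsection{Comparison to prior art}

The guarantee of~\cite{FMS}, which extends~\cite{BIM}, requires mutual incoherence. Its trajectory length is proportional to $C^4(1-\rho)^{-4}k^2\log(n+m)$, where $C\rho^t$ bounds the closed-loop impulse responses. Other analyses of convex estimators avoid incoherence, but depend polynomially on the extremes of the spectral density~\cite{BM} or on $\sum_t\|A^t\|$~\cite{TE}. Theorem~\ref{thm:upper} contains none of these quantities. On the other hand, \eqref{est} is a combinatorial program, while the estimator of~\cite{FMS} is convex, allows sub-Gaussian noise, and has an entrywise error bound with no explicit factor of $k$.

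Analyses that do not rely on mixing~\cite{Sim,SR} reduce the system dependence to the logarithm of a Gramian. The closest result of this type is~\cite[Section~6.1]{Tut}. It studies~\eqref{est} for $k$-sparse autoregressions of order $p$ and needs about $k\log(p\cdot\mathrm{cond}/k)$ samples, where $\mathrm{cond}$ is a condition number of the system. Such a logarithm is not always small: on $\cS(n,k,1)$, the logarithm of the Gramian can be of order $n$. Theorem~\ref{thm:upper} removes it in steady state, and Theorem~\ref{thm:rest} shows that it cannot be removed from rest. The upper bound in Theorem~\ref{thm:rest} is a routine consequence of this line of work and of~\cite[Lemma~1]{TP}. We include it to show that the lower bounds are nearly tight.

The hard instances of Tsiamis and Pappas~\cite{TP} have noise that reaches some states only weakly. In ours, every state receives independent noise of unit variance. With independent samples, best subset selection has a sample complexity of $O(k\log n)$ at constant signal strength and excitation~\cite{GA}. Linear dependence on $k$ is also known for identification with resets~\cite{FS}. Theorem~\ref{thm:ss} shows that one stationary trajectory cannot match this uniformly over stable systems.

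Finally, Chen, Qian, Rakhlin, and Zhivotovskiy~\cite{CQRZ} show that scale-invariant self-normalized bounds fail for general adapted covariates in dimension at least two, and they obtain such bounds under a smoothness condition. Lemmas~\ref{lem:growth} and~\ref{lem:self} below give a scale-invariant bound for stationary Gaussian covariates, with no smoothness or mixing parameter.

\subsection{The role of the initial state}

We give an informal explanation of the separation. Take several independent copies of $y(t+1)=\Lambda y(t)+w(t)$ with $\Lambda$ large. Each sample path is within about $\sqrt T/\Lambda$ of a multiple of $(\Lambda^t)_t$. The paths are therefore almost collinear, although each receives fresh noise at every step. This collinearity is the known cause of the inconsistency of least squares under repeated explosive roots~\cite{PM,SR}. If another state is driven by a random combination of the copies, then no estimator can tell which copies take part. Bayesian arguments of this kind also appear in adaptive regression~\cite{KDLMW}.

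Stability does not exclude this behavior from rest, because the feedback that stabilizes the system may arrive after the recording ends. Stationarity does exclude it. We prove that, for any stationary Gaussian process in $\R^d$, the determinant of the sample Gram matrix grows by a factor of at most $T^{O(d^2)}$ between times $d$ and $T$. Exponential growth can thus persist for only about $d^2$ steps, which is the origin of the $k^2$ term.

\section{Case Study: A Deadbeat Network}\label{sec:case}

We now describe a nilpotent network that imitates an explosive system for $T$ steps. Regard a matrix $A_0$ as a graph with an edge $j\to i$ of weight $(A_0)_{ij}$. The \textit{transfer} of a path is the product of its weights times $q^{\text{length}}$, where $q$ is the unit delay, and the transfers of parallel paths add. Suppose that deleting a set $\mathcal H$ of nodes leaves an acyclic graph. Taking a Schur complement gives
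\begin{equation}\label{schur}
\det(I-qA_0)=\det(I-\mathcal T(q)),
\end{equation}
where, for $i,j\in\mathcal H$, the entry $\mathcal T_{ij}$ is the total transfer of the paths from $j$ to $i$ of positive length with no interior node in $\mathcal H$.

A \textit{relay} of depth $D$ consists of $D$ layers of $b$ new nodes. It has all edges from its inputs to the first layer, between consecutive layers, and from the last layer to its output. With unit weights, its transfer is $b^Dq^{D+1}$.

Fix integers $b\ge2$ and $h,T\ge1$, and put $\ell=h+1$ and $\Lambda=Lb^h$. The network has four parts, and all unspecified weights equal one.
\begin{itemize}
\item[(a)] A complete $b$-ary tree of depth $h$ is directed toward its root $y$. An edge of weight $L$ goes from $y$ to each leaf.
\item[(b)] There are nodes $s_1,\dots,s_T$. Each $s_j$ is the output of a relay of depth $h$ whose first layer reads $s_1$ with weight $-L$ and, if $j<T$, reads $s_{j+1}$ with weight $L$.
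\item[(c)] A relay of depth $(T+1)h$ goes from $y$ to $s_1$. The edges entering its first $T+1$ layers have weight $L$.
\item[(d)] A path with $T$ edges goes from $s_1$ to $y$. Its first edge has weight $-1$.
\end{itemize}
Part (a) is a loop of gain $\Lambda$ whose internal noise is only of order $b^{h/2}$. Parts (b)--(d) stabilize it after a long delay, in the manner of predictor feedback~\cite{MO}.

\begin{proposition}\label{prop:network}
The matrix $A_0$ of this network is nilpotent and belongs to $\cS(n_0,2b,L)$ with $n_0\le2b^h+4hbT$. There is a subspace $\cV\subseteq\R^T$ of dimension at most $\ell$ such that, from rest, $\mathbf y=(y(0),\dots,y(T-1))$ satisfies
\begin{equation}\label{close}
\E\dist(\mathbf y,\cV)^2\le\frac{T(2b^h+T)}{\Lambda^2-1}.
\end{equation}
\end{proposition}

The dimension of $\cV$ is linear in $h$, while the error is exponentially small in $h$. About $h$ copies of the network are enough to be almost linearly dependent, and this leads to the bound $k^{c_5k}$.

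\section{Conclusions}\label{sec:conclusion}

We compared the identification of sparse stable systems from steady state and from rest. In steady state, sparsity alone gives a sample complexity that is logarithmic in the dimension. From rest, the worst case is almost linear in the dimension. Two questions remain open. For $L=1$ and $k$ much smaller than $\log n/\log\log n$, our bounds from rest do not match. We also do not know whether a polynomial-time estimator can attain the uniform guarantee of Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}\small
\bibitem{FMS} S. Fattahi, N. Matni, and S. Sojoudi, ``Learning sparse dynamical systems from a single sample trajectory,'' arXiv:1904.09396, 2019.
\bibitem{Sim} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' \textit{COLT}, 2018.
\bibitem{TP} A. Tsiamis and G. J. Pappas, ``Linear systems can be hard to learn,'' arXiv:2104.01120, 2021.
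\bibitem{TE} H. Tyagi and D. Efimov, ``Learning linear dynamical systems under convex constraints,'' arXiv:2303.15121, 2023.
\bibitem{BIM} J. Bento, M. Ibrahimi, and A. Montanari, ``Learning networks of stochastic differential equations,'' \textit{NIPS}, 2010.
\bibitem{BM} S. Basu and G. Michailidis, ``Regularized estimation in sparse high-dimensional time series models,'' \textit{Ann. Statist.}, vol.~43, 2015.
\bibitem{SR} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' \textit{ICML}, 2019.
\bibitem{Tut} I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' arXiv:2309.03873, 2023.
\bibitem{GA} M. Gao and B. Aragam, ``Optimality and computational barriers in variable selection under dependence,'' arXiv:2510.03990, 2025.
\bibitem{FS} S. Fattahi and S. Sojoudi, ``Sample complexity of sparse system identification problem,'' arXiv:1803.07753, 2018.
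\bibitem{CQRZ} F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' arXiv:2605.01628, 2026.
\bibitem{PM} P. C. B. Phillips and T. Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \textit{Econometric Theory}, vol.~29, 2013.
\bibitem{KDLMW} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, ``Near-optimal inference in adaptive linear regression,'' arXiv:2107.02266, 2021.
\bibitem{MO} A. Manitius and A. Olbrot, ``Finite spectrum assignment problem for systems with delays,'' \textit{IEEE Trans. Automat. Control}, vol.~24, 1979.
\bibitem{Wai} M. J. Wainwright, \textit{High-Dimensional Statistics}, Cambridge University Press, 2019.
\bibitem{Mac} I. G. Macdonald, \textit{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{CW} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \textit{Math. Res. Lett.}, vol.~8, 2001.
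\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \textit{NIPS}, 2011.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

For a sequence $y(1),\dots,y(N)\in\R^d$ with $N\ge d$, define
\[
V_t=\sum_{\tau=1}^ty(\tau)y(\tau)^\top,\qquad \cG(y)=\log\frac{\det V_N}{\det V_d}.
\]
Stationarity enters the proof only through the following lemma.

\begin{lemma}\label{lem:growth}
Let $\Sigma$ be the joint covariance of $N$ consecutive terms of a stationary process in $\R^d$. Let $(y(1),\dots,y(N))\sim\cN(0,\Sigma')$ with $\beta^{-1}\Sigma\preceq\Sigma'\preceq\beta\Sigma$, and suppose that $V_d\succ0$ almost surely. Then, with probability at least $1-\delta$,
\[
\cG(y)\le c\big(d^2\log(2\beta N)+\log(1/\delta)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:growth}.
\end{proof}

\begin{lemma}\label{lem:self}
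Let $(\cF_t)$ be a filtration and let $y(t)\in\R^d$ be $\cF_t$-measurable, with $V_d\succ0$ almost surely. Let $\xi(t)\sim\cN(0,1)$ be $\cF_{t+1}$-measurable and independent of $\cF_t$. Let $\Pi$ be the orthogonal projection onto the column space of the $N\times d$ matrix with rows $y(t)^\top$. Then, with probability at least $1-\delta$,
\[
\|\Pi\xi\|^2\le c\big(\cG(y)+d+\log(1/\delta)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:self}.
\end{proof}

Set $N=T-1$, $p=n+m$, and $d=\min\{2k,p\}$. By~\eqref{sys},
\[
z(t)=Fz(t-1)+e(t),\qquad F=\begin{bmatrix}I\\K_0\end{bmatrix}\begin{bmatrix}A&B\end{bmatrix},\qquad e(t)=\begin{bmatrix}w(t-1)\\K_0w(t-1)+v(t)\end{bmatrix}.
\]
The vectors $e(1),e(2),\dots$ are i.i.d.\ and independent of $z(0)$. The inverse of their covariance $\Gamma$ has the quadratic form $\|x\|^2/\sigma_w^2+\|u-K_0x\|^2/\sigma_v^2$, so $\Gamma\succeq\kappa\sigma_w^2I$. Put $\mu^2=\kappa\sigma_w^2/2$. On an enlarged probability space, we may write
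\[
e(t)=e'(t)+\mu g(t),\qquad e'(t)\sim\cN(0,\Gamma-\mu^2I),\qquad g(t)\sim\cN(0,I),
\]
where $z(0)$ and all the vectors $e'(t)$ and $g(t)$ are independent. Define $z'(t)=Fz(t-1)+e'(t)$. Given the past, both $z(t)$ and $z'(t)$ are Gaussian with covariance at least $\mu^2I$. Hence $V_d\succ0$ almost surely for the sequences $z_S$ and $z'_S$, whenever $|S|=d$.

\begin{proposition}\label{prop:reduction}
Let $\bar H\ge k\log(2p)+\log(1/\delta)$. Suppose that, with probability at least $1-\delta/2$, we have $\cG(z_S)\le\bar H$ and $\cG(z'_S)\le\bar H$ for all $S$ of size $d$. If $T\ge c_7\bar H$, then with probability at least $1-\delta$,
\[
\max_j\|\hat\Psi_{:j}-\Psi^*_{:j}\|\le c_8\sqrt{\bar H/(\kappa T)}.
\]
\end{proposition}

\begin{proof}
Let $X'$ and $G$ have rows $z'(t)^\top$ and $g(t)^\top$, so that $X=X'+\mu G$. Let $\Pi_S$ and $\Pi'_S$ project onto the column spaces of $X_S$ and $X'_S$. For each $S$ of size $d$, we use three estimates.
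\begin{itemize}
\item[-] Lemma~\ref{lem:self} with $y=z_S$ and $\xi(t)=w_j(t)/\sigma_w$, for each $j$. Here $\cF_t$ is generated by $z(0),e(1),\dots,e(t)$.
\item[-] Lemma~\ref{lem:self} with $y=z'_S$ and $\xi(t)=\theta^\top g_S(t)$, for each $\theta$ in a $1/2$-net of the unit sphere with at most $5^d$ points. Here $\cF_t$ is generated by $z(0)$, $e'(1),\dots,e'(t)$, and $g(1),\dots,g(t-1)$.
\item[-] The Gaussian bound $\mathbb P(\sigma_{\min}(G_S)\le\sqrt N-\sqrt d-s)\le e^{-s^2/2}$; see~\cite[Theorem~6.1]{Wai}.
\end{itemize}
There are at most $p^d(n+5^d+1)$ events. By a union bound, with probability at least $1-\delta$,
\[
\|\Pi_SW_{:j}\|\le c\sigma_w\sqrt{\bar H},\qquad\|\Pi'_SG_S\|\le c\sqrt{\bar H},\qquad\sigma_{\min}(G_S)\ge\sqrt N-c\sqrt{\bar H}
\]
for all $S$ and $j$. If $c_7$ is large enough, then every $\theta\in\R^d$ satisfies
\begin{equation}\label{iso}
\|X_S\theta\|\ge\|(I-\Pi'_S)X_S\theta\|=\mu\|(I-\Pi'_S)G_S\theta\|\ge\tfrac12\mu\sqrt T\,\|\theta\|.
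\end{equation}
The error $\Delta=\hat\Psi_{:j}-\Psi^*_{:j}$ is supported in some $S$ of size $d$. Optimality in~\eqref{est} gives
\[
\|X\Delta\|^2\le2W_{:j}^\top X\Delta\le2\|\Pi_SW_{:j}\|\,\|X\Delta\|.
\]
Combining this with~\eqref{iso} proves the claim.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:upper}:} If $Q=Q^*$, then $z$ and $z'$ are stationary Gaussian sequences. For general $Q$, each is a fixed linear function of $x(0)$ plus an independent Gaussian term whose law does not depend on $Q$. Its joint covariance is therefore within a factor $\beta$ of the stationary one. Apply Lemma~\ref{lem:growth} to all $z_S$ and $z'_S$, with failure probability $\delta/(4p^d)$ each. The hypothesis of Proposition~\ref{prop:reduction} then holds with $\bar H=cH$, which proves the first statement. Under the conditions of the second statement, every entry of the error is smaller than $\Psi_{\min}/2$ in magnitude.\qed

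\section{Proofs of Theorems~\ref{thm:ss} and~\ref{thm:rest}}

The main lower bounds share one reduction. A \textit{module} is a matrix $A_0\in\cS(n_0,k,L)$ with a distinguished node $y$. From rest, let $\mathbf y=(y(0),\dots,y(T-1))$. From steady state, extend the process to negative times and let $\mathbf y=(y(-1),\dots,y(T-1))$.

\begin{lemma}\label{lem:confuse}
Fix one of the two starts. Suppose that a module satisfies $\E\dist(\mathbf y,\cV)^2\le1/4$ for a fixed subspace $\cV$ of dimension at most $r$, where $r\ge1$. Let $d=1000r$. If $r=2$ and $L\ge100$, one may instead take $d=4$. If
\[
d+1\le k\qquad\text{and}\qquad(d+1)n_0+1\le n,
\]
then the sample complexity of $\cS(n,k,L)$ for that start exceeds $T$. If $A_0$ is nilpotent, the same holds for the nilpotent members of the class.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:confuse}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ss}}

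\noindent{\it Upper bound.} Apply Theorem~\ref{thm:upper} with $\beta=\kappa=1$, $\Psi_{\min}=1/2$, and $\delta=1/4$. Since $\log T=2\log k+\log(T/k^2)$, its conditions hold when $T$ is a large enough multiple of $k\log n+k^2\log k$.

\vspace{2mm}
\noindent{\it The term $k\log n/\log k$.} This is the standard Fano argument. Let $n-1$ rows of $A$ be zero, and let the last row have ones on a uniformly random $k$-subset of the other nodes. The trajectories of those nodes are independent of the subset. Given them, the $T+1$ observations of the last node carry mutual information at most $\frac{T+1}2\log(1+k)$ about it. By Fano's inequality, success with probability $3/4$ requires
\[
\frac{T+1}{2}\log(1+k)\ge\frac34\log\binom{n-1}{k}-\log2.
\]
For $n\ge k^{44}$, this gives $T\ge ck\log n/\log k$.

\vspace{2mm}
\noindent{\it The term $k^2/\log k$.} We may assume that $k$ exceeds a large constant. We construct a module whose output is tiny outside a few narrow frequency bands. By Bode's integral formula, the output must then be very large inside them, but narrow bands contribute only a low-dimensional component. Set
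\[
\ell=38,\quad\gamma=30\log k,\quad s=\Big\lfloor\frac{k-1}{1000\ell}\Big\rfloor,\quad\eta=\frac{\pi\gamma}{s},\quad R=\Big\lceil\frac{40}{\eta^2}\Big\rceil,\quad T=\Big\lfloor\frac{s}{2e^2\eta}\Big\rfloor.
\]
For large $k$, we have $\eta\le1$, $2\gamma R\le k^2$, and $ck^2/\log k\le T\le k^2-1$.

Let $\Phi$ be the Fej\'er mean of degree $R$ of the function $(\pi/\eta)\mathbf 1_{[-\eta,\eta]}$ on $[-\pi,\pi]$. It is even, has average one, and satisfies $0\le\Phi\le\pi/\eta$. The Fej\'er kernel is at most $\pi^2/(R\theta^2)$ for $|\theta|\le\pi$, so $\Phi(\theta)\le1/4$ for $2\eta\le|\theta|\le\pi$. Using the Fourier coefficients $\hat\Phi_j\in[-1,1]$, define the real polynomials
\[
\Theta(q)=2\sum_{j=1}^R\hat\Phi_jq^j,\qquad P(q)=\Big(1-\frac{\gamma\Theta(q)}{k^4}\Big)^{k^4}.
\]
Then $P(0)=1$ and $\deg P\le k^6$. On the closed unit disc, $|\gamma\Theta|\le2\gamma R\le k^2$, so $P$ has no zeros there. Furthermore, $\operatorname{Re}\Theta(e^{i\theta})=\Phi(\theta)-1$, and $|\log(1-x)+x|\le|x|^2$ for $|x|\le1/2$. Thus $\log|P(e^{i\theta})|$ is within $1$ of $\gamma(1-\Phi(\theta))$, which gives
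\begin{equation}\label{Pbounds}
e^{-1-s}k^{30}\le|P(e^{i\theta})|\le ek^{30}\ \ \text{for all }\theta,\qquad|P(e^{i\theta})|^2\ge e^{-2}k^{45}\ \ \text{for }2\eta\le|\theta|\le\pi.
\end{equation}

Next, we realize $P(q^\ell)$ by a sparse network. Write $P(q)=1-\sum_{j\ge1}\alpha_jq^j$. By~\eqref{Pbounds}, $|\alpha_j|\le ek^{30}$. Each $\alpha_j$ is a sum of at most $3k^{30}$ numbers with magnitudes in $[1/2,1]$: use $\lceil|\alpha_j|\rceil$ equal parts if $|\alpha_j|\ge1/2$, and the two parts $\alpha_j/2\pm3/4$ otherwise. There are at most $3k^{36}\le k^{37}$ summands in total.

Take a tree directed toward its root $y$, with unit weights, in-degrees at most $k$, and one leaf per summand, all at depth $37$. For each summand of $\alpha_j$, join $y$ to its leaf by a new path with $j\ell-37$ edges. The first edge has that summand as its weight, and the others have weight one. The network has $n_0\le3k^{36}\cdot\ell k^6=114k^{42}$ nodes.

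All cycles pass through $y$, so~\eqref{schur} gives $\det(I-qA_0)=P(q^\ell)$. Hence $A_0\in\cS(n_0,k,1)$. The noise of each node first reaches $y$ along a unique path of unit weight. Therefore $P(q^\ell)y$ is white noise of variance $n_0$, and $y$ has spectral density $f(\omega)=n_0/|P(e^{i\ell\omega})|^2$.

Let $\cV$ consist of the sequences on $\{-1,\dots,T-1\}$ whose restriction to each residue class modulo $\ell$ is a polynomial of degree less than $s$. Its dimension is at most $r=\ell s$. With $\mathbf e_\omega=(e^{i\omega t})_{t=-1}^{T-1}$,
\begin{equation}\label{spec}
\E\dist(\mathbf y,\cV)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\dist(\mathbf e_\omega,\cV+i\cV)^2f(\omega)\,d\omega.
\end{equation}
Let $\theta\in[-\pi,\pi]$ equal $\ell\omega$ modulo $2\pi$. There are two cases.
\begin{itemize}
\item[-] If $|\theta|\ge2\eta$, the squared distance is at most $T+1$, and $f(\omega)\le e^2n_0k^{-45}$.
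\item[-] If $|\theta|<2\eta$, then on each residue class, $\mathbf e_\omega$ is a unimodular multiple of $(e^{i\theta j})_j$ with $0\le j\le T$. Taylor's theorem approximates each entry to within $(2\eta T)^s/s!\le(2e\eta T/s)^s\le e^{-s}$. The squared distance is at most $(T+1)e^{-2s}$, and $f(\omega)\le e^{2+2s}n_0k^{-60}$.
\end{itemize}
In both cases, the integrand in~\eqref{spec} is at most $e^2(T+1)n_0k^{-45}\le114e^2/k\le1/4$. Since $1000r+1\le k$ and $kn_0+1\le k^{44}\le n$, Lemma~\ref{lem:confuse} gives $\Tss(n,k,L)>T$. Averaging the two lower bounds completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rest}}

\noindent{\it First lower bound.} It suffices to treat $L=1$ and to rule out every integer $T$ with
\[
1\le T\le c_5\min\{k^{c_5k},\,n/\log^3n\}.
\]
If $c_5$ is small, the existence of such a $T$ forces $k$ and $n$ to be large, and $16T\le\min\{k^{c_5k},n\}$.

Given $b\ge2$, let $h$ be the least integer with $b^h\ge16T$. Then $b^h\le16bT$ and $h\le3\log n$. In Proposition~\ref{prop:network}, we get $n_0\le36hbT$, and the right-hand side of~\eqref{close} is at most $33/255<1/4$. Lemma~\ref{lem:confuse} therefore applies with $r=h+1$, provided that
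\begin{equation}\label{three}
2b\le k,\qquad2001h\le k,\qquad10^5h^2bT\le n.
\end{equation}
If $k\ge6003\log n$, choose $b=2$, and the first two conditions hold. Otherwise, choose $b=\lfloor k/2\rfloor\ge\sqrt k$. Then $h\le2c_5k+1$, and the first two conditions hold for small $c_5$. In both cases, $h^2b\le c\log^3n$, which gives the third condition in~\eqref{three} for small $c_5$.

\vspace{2mm}
\noindent{\it Second lower bound.} Let $1\le T\le n/100$, and take $b=2$, $h=1$, and $L=n\ge100$. The right-hand side of~\eqref{close} is $T(4+T)/(4n^2-1)<1/4$. The in-degrees are at most four, and $5n_0+1\le21+40T\le n$. Apply Lemma~\ref{lem:confuse} with $r=2$ and $d=4$.

\vspace{2mm}
\noindent{\it Upper bound.} We verify the hypothesis of Proposition~\ref{prop:reduction} with $\delta=1/4$ and $d=\min\{2k,n\}$. From rest, each entry of $z(t)$ and $z'(t)$ has variance at most $TC_T^2$ for $t\le T$. By Markov's inequality, with probability at least $15/16$,
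\[
\sum_{t=1}^N\big(\|z(t)\|^2+\|z'(t)\|^2\big)\le32nT^2C_T^2.
\]
On this event, $\det V_N\le(32nT^2C_T^2)^d$ for all the sequences $y=z_S$ and $y=z'_S$.

For each of them, $\det V_d$ is the product, over $t\le d$, of the squared distances from $y(t)$ to the span of its predecessors. Given the past, such a distance is at least the magnitude of a Gaussian variable with variance at least $1/2$. Hence $\E(\det V_d)^{-1/4}\le c^d$. By Markov's inequality and a union bound, with probability at least $15/16$, all the sequences satisfy $-\log\det V_d\le cd\log n$.

We may therefore take $\bar H=ck\log(nTC_T)$, and thresholding succeeds once $T\ge c\bar H$. By~\cite[Lemma~1]{TP}, a matrix with spectral radius at most one satisfies $\|A^t\|\le(et)^{n-1}\max\{\|A\|^n,1\}$ for $t\ge1$. Since $\|A\|\le nL$, we get $C_T\le(eTnL)^n$. Thus a large enough multiple of $kn\log(nL)$ samples suffices.\qed

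\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{pf:growth}

For $J\subseteq\{1,\dots,N\}$ of size $d$, let $D_J=\det[y(t)]_{t\in J}$, and let $J_0=\{1,\dots,d\}$. Then $\det V_d=D_{J_0}^2$, and $\det V_N=\sum_JD_J^2$ by the Cauchy--Binet formula. We bound both determinants in terms of one deterministic number, which cancels in their ratio. In Steps 1--3, we assume that $\Sigma'=\Sigma$.

\vspace{2mm}
\noindent{\it Step 1: Reduction to finitely many frequencies.} Let $R(t)=\E\{y(1+t)y(1)^\top\}$. By the spectral representation of a stationary process, $(R(t))_{t=0}^{N-1}/\tr R(0)$ is an average of points of the compact set
\[
\Big\{\big(\operatorname{Re}(\zeta^t\chi\chi^*)\big)_{t=0}^{N-1}:\ |\zeta|=1,\ \chi\in\mathbb C^d,\ \|\chi\|=1\Big\}\subset\R^{d^2N}.
\]
It thus lies in the convex hull of this set. By Carath\'eodory's theorem for cones, there are $M\le d^2N$ unimodular numbers $\zeta_j$ and vectors $\chi_j\in\mathbb C^d$ such that
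\[
R(t)=\sum_{j=1}^M2\operatorname{Re}(\zeta_j^t\chi_j\chi_j^*),\qquad0\le t<N.
\]
Let $g_1,\dots,g_M$ be independent standard complex Gaussians, and let $g_{M+j}$, $\zeta_{M+j}$, $\chi_{M+j}$ be the conjugates of $g_j$, $\zeta_j$, $\chi_j$. A centered Gaussian law is determined by its covariance, so we may take
\[
y(t)=\sum_{j=1}^{2M}g_j\zeta_j^t\chi_j,\qquad1\le t\le N.
\]
Another use of the Cauchy--Binet formula gives
\begin{equation}\label{expand}
D_J=\sum_{I}a_{I,J}\prod_{j\in I}g_j,\qquad a_{I,J}=\det[\chi_j]_{j\in I}\cdot\det[\zeta_j^t]_{j\in I,\,t\in J},
\end{equation}
where $I$ ranges over the $d$-subsets of $\{1,\dots,2M\}$. Put $a=\max_I|a_{I,J_0}|$. This number is positive because $D_{J_0}\ne0$ almost surely.

\vspace{2mm}
\noindent{\it Step 2: Upper bound on $\det V_N$.} Let $J=\{t_1<\dots<t_d\}$. The determinant $\det[\zeta_j^t]_{j\in I,t\in J}$ equals $\det[\zeta_j^t]_{j\in I,t\in J_0}$ times a Schur polynomial in $(\zeta_j)_{j\in I}$. That polynomial has nonnegative coefficients whose sum is $\prod_{i<j}(t_j-t_i)/(j-i)$; see~\cite[Chapter~I]{Mac}. Since $|\zeta_j|=1$, we obtain $|a_{I,J}|\le N^{d(d-1)/2}a$, and hence
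\[
|D_J|\le N^{d(d-1)/2}a\Big(\sum_{j=1}^{2M}|g_j|\Big)^d.
\]
Minkowski's inequality, together with $\E|g_j|^{2d}=d!$ and $\binom Ndd!\le N^d$, yields
\begin{equation}\label{up}
\E\det V_N\le N^{d^2}(2d^2N)^{2d}a^2.
\end{equation}

\vspace{2mm}
\noindent{\it Step 3: Lower bound on $\det V_d$.} There is a constant $c_9\ge1$ such that, for a standard complex Gaussian $g$ and all complex $\alpha_0,\dots,\alpha_3$,
\begin{equation}\label{onevar}
\E\big|\alpha_0+\alpha_1g+\alpha_2\bar g+\alpha_3g\bar g\big|^{-1/4}\le c_9\big(\max_i|\alpha_i|\big)^{-1/4}.
\end{equation}
To see this, normalize $\max_i|\alpha_i|=1$. The functions $1,g,\bar g,g\bar g$ are linearly independent in $L^2$. Therefore the real or the imaginary part of the expression is a real polynomial $\phi$ in two real Gaussians, of degree at most two, with $\|\phi\|_{L^2}\ge c$. For such polynomials, the Carbery--Wright inequality~\cite{CW} states that $\mathbb P(|\phi|\le\epsilon\|\phi\|_{L^2})\le c\sqrt\epsilon$ for all $\epsilon>0$. Integrating this bound gives~\eqref{onevar}.

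Let $I^*$ attain the maximum defining $a$. The monomial $\prod_{j\in I^*}g_j$ involves at most $d$ of the independent variables $g_1,\dots,g_M$. Condition on the others. In each remaining variable $g$, the polynomial $D_{J_0}$ is a combination of $1,g,\bar g,g\bar g$. The coefficient of $\prod_{j\in I^*}g_j$ is still $a_{I^*,J_0}$, because no other set $I$ in~\eqref{expand} contains $I^*$. Integrate the remaining variables one at a time using~\eqref{onevar}. At each step, bound the maximum from below by the coefficient of the factor that occurs in this monomial. The result is
\begin{equation}\label{down}
\E|D_{J_0}|^{-1/4}\le c_9^d\,a^{-1/4}.
\end{equation}

\vspace{2mm}
\noindent{\it Step 4: General $\beta$.} Each $D_J$ is a homogeneous polynomial of degree $d$ in $d^2$ coordinates. Let $\Sigma_J$ and $\Sigma'_J$ be the two covariances of these coordinates. They have the same range, so the two Gaussian laws are equivalent and $a$ is again positive. On this range, the density of $\cN(0,\Sigma'_J)$ is at most $\beta^{d^2}$ times that of $\cN(0,\beta\Sigma_J)$. Thus, under $\Sigma'$, inequalities~\eqref{up} and~\eqref{down} hold with the additional factors $\beta^{d^2+d}$ and $\beta^{d^2}$, respectively. Apply Markov's inequality to each. With probability at least $1-\delta$,
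\[
\frac{\det V_N}{\det V_d}\le(2/\delta)^9\,\beta^{9d^2+d}\,c_9^{8d}\,N^{d^2}(2d^2N)^{2d}.
\]
Taking logarithms and using $d\le N$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:self}}\label{pf:self}

Write $\xi=\xi'+\xi''$, where $\xi'$ retains the first $d$ entries. With probability at least $1-\delta/2$,
\[
\|\Pi\xi'\|\le\|\xi'\|\le\sqrt d+\sqrt{2\log(2/\delta)}.
\]
For $\xi''$, we use the self-normalized inequality of~\cite[Theorem~1]{APS}. For a fixed $V\succ0$ and $\bar V=V+\sum_ty(t)y(t)^\top$, it states that, with probability at least $1-\delta/2$,
\[
\Big\|\bar V^{-1/2}\sum_ty(t)\xi(t)\Big\|^2\le\log\frac{\det\bar V}{\det V}+2\log(2/\delta).
\]
Apply it to the times $d<t\le N$, conditionally on $\cF_d$ and with $V=V_d$. Then $\bar V=V_N$, and the left-hand side equals $\|\Pi\xi''\|^2$. The triangle inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:confuse}}\label{pf:confuse}

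Take $d+1$ disjoint copies of the module, with distinguished nodes $y_0,\dots,y_d$. Add one node with the dynamics
\[
x_\star(t+1)=\iota\,y_0(t)+\sum_{j=1}^d\theta_jy_j(t)+w_\star(t),\qquad\iota\in\{0,1\},\quad\theta\in[1/2,L]^d,
\]
and add isolated nodes to reach dimension $n$. The resulting matrix is block triangular and belongs to $\cS(n,k,L)$. It is nilpotent if $A_0$ is. Its sparsity pattern determines $\iota$.

Let $\lambda=L-1/2$. Draw the $\theta_j$ independently from the density $(2/\lambda)\sin^2(\pi(\theta_j-1/2)/\lambda)$ on $[1/2,L]$, whose Fisher information is $4\pi^2/\lambda^2$. If $\varpi$ denotes the joint density, then for every $\varphi\in\R^d$ the total variation distance satisfies
\begin{equation}\label{shift}
\mathrm{TV}(\theta,\theta+\varphi)\le\frac12\int|\varphi^\top\nabla\varpi|\le\frac{\pi\|\varphi\|}{\lambda}.
\end{equation}
Let $\mathbb P_\iota$ be the law of the data averaged over $\theta$. An estimator as in Definition~\ref{def:minimax} would imply $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/2$. We show that this fails.

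By assumption, the eigenvalues of the covariance of $\mathbf y$ beyond the $r$ largest sum to at most $1/4$. Using principal components, write
\[
\mathbf y_j=U\xi_j+\varepsilon_j,\qquad\xi_j\sim\cN(0,I_r),\qquad\E\|\varepsilon_j\|^2\le1/4,
\]
where $U$ is deterministic and all $\xi_j,\varepsilon_j$ are independent and centered. If the rank is less than $r$, pad $U$ with zero columns and $\xi_j$ with auxiliary Gaussians. Put $\Xi=[\xi_1\ \cdots\ \xi_d]$ and $\varphi=\Xi^\top(\Xi\Xi^\top)^{-1}\xi_0$. The formula for the mean of an inverse Wishart matrix gives
\[
\E\|\varphi\|^2=\E\tr(\Xi\Xi^\top)^{-1}=\frac{r}{d-r-1}=:\varrho.
\]
Since $\Xi\varphi=\xi_0$, we have
\[
\mathbf y_0=\sum_{j=1}^d\varphi_j\mathbf y_j+\varepsilon,\qquad\varepsilon=\varepsilon_0-\sum_{j=1}^d\varphi_j\varepsilon_j,\qquad\E\|\varepsilon\|^2\le\frac{1+\varrho}4.
\]

Condition on the entire trajectories of all nodes other than $x_\star$, and on the auxiliary variables. Their law does not depend on $(\iota,\theta)$. The vector of observations of $x_\star$, omitting $x_\star(0)=0$ from rest, is
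\[
\sum_{j=1}^d\theta_j\mathbf y_j+\mathbf w\quad\text{if }\iota=0,\qquad\sum_{j=1}^d(\theta_j+\varphi_j)\mathbf y_j+\varepsilon+\mathbf w\quad\text{if }\iota=1,
\]
where $\mathbf w$ is an independent standard Gaussian vector. Shifting $\mathbf w$ by $\varepsilon$ changes its law by at most $\|\varepsilon\|/2$ in total variation. Using~\eqref{shift} and averaging over the conditioning, we obtain
\[
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac{\pi\sqrt\varrho}{\lambda}+\frac{\sqrt{1+\varrho}}4.
\]
If $d=1000r$, then $\varrho\le1/998$ and $\lambda\ge1/2$, so the right-hand side is less than $0.46$. If $r=2$, $d=4$, and $L\ge100$, then $\varrho=2$ and it is less than $0.48$.\qed

\subsection{Proof of Proposition~\ref{prop:network}}

All weights have magnitude $1$ or $L$. The node $s_1$ has in-degree $2b$, the node $y$ has in-degree $b+1$, and all others have in-degree at most $b$. The four parts contribute at most $2b^h$, $T(hb+1)$, $(T+1)hb$, and $T-1$ nodes, so $n_0\le2b^h+4hbT$.

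Deleting $y$ and $s_1$ leaves an acyclic graph. Put $\phi=\Lambda q^\ell$. Part (a) returns to $y$ with transfer $\phi$, and part (b) returns to $s_1$ with transfer $-(\phi+\dots+\phi^T)$. Parts (c) and (d) have transfers $\Lambda^{T+1}q^{(T+1)h+1}$ and $-q^T$. By~\eqref{schur},
\[
\det(I-qA_0)=\det\begin{bmatrix}1-\phi&q^T\\-\Lambda^{T+1}q^{(T+1)h+1}&1+\phi+\dots+\phi^T\end{bmatrix}=(1-\phi^{T+1})+\phi^{T+1}=1.
\]
Hence $A_0$ is nilpotent.

Now start from rest, and set all states and noises at negative times to zero. Then
\[
y(t)=\Lambda y(t-\ell)-s_1(t-T)+\nu(t),
\]
where $\nu(t)$ contains one delayed noise term from each node of the tree and from each interior node of the path (d). Each of these nodes has a fixed delay, so no noise term occurs at two different times. The variables $\nu(t)$ are therefore independent and centered, with variance at most $2b^h+T$. For $t<T$, the term $s_1(t-T)$ vanishes. Define
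\[
\varepsilon(t)=-\sum_{j\ge1:\ t+j\ell<T}\Lambda^{-j}\nu(t+j\ell),\qquad0\le t<T.
\]
Then $\varepsilon(t)=\Lambda\varepsilon(t-\ell)+\nu(t)$ for $\ell\le t<T$. Consequently, $\mathbf y-\varepsilon$ belongs to
\[
\cV=\{f\in\R^T:\ f(t)=\Lambda f(t-\ell)\ \text{ for }\ell\le t<T\},
\]
which has dimension at most $\ell$. Finally, $\E\|\varepsilon\|^2\le T(2b^h+T)\sum_{j\ge1}\Lambda^{-2j}$, which is~\eqref{close}.\qed

\end{document}
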